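\documentclass[10pt, reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[Bounded Feedback Cash-Flows]{Bounded Feedback Cash-Flows in a Quadratic Principal-Agent Problem; A $\log\log$ Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{91B43, 93E20, 49N70}
\keywords{Principal-Agent Problem, Feedback Contracts, Value of Memory, Small Noise Asymptotics}

\begin{abstract}
We determine how much a principal loses by paying a cash-flow that depends only on time and current output. Both parties are risk neutral, and the agent chooses the real-valued drift $e$ of a Brownian output at cost $e^2/2$. Payment rates lie in $[0,b]$, and the agent demands utility $wT$ over the horizon $T$, where $0<w<b-1/2$. If $\sigma$ is the volatility and $N=T/\sigma^2\to\infty$, the least loss relative to full information is $\sigma^2(\kappa\log_2\log N+O(1))$, where $\kappa=-\log(1-1/\sqrt{2b})$. It is $O(\sigma^2)$ for cash-flows with memory, and $\sigma^2(\frac12\log N+O(1))$ for feedback cash-flows that are non-decreasing in output.
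\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A simple way to pay a manager is to look at the current value of the asset under management and read the wage off a schedule. Such a rule forgets how the asset reached that value and what the manager has already been paid. In this paper we compute the cost of this forgetting in a basic model of hidden action.

The model is the following. The agent chooses the drift $e(t)\in\R$ of the output $dx(t)=e(t)dt+\sigma dW_t$ over $[0,T]$, at cost $e(t)^2/2$ per unit time. The principal receives $x(T)$ and pays a cash-flow whose rate lies in $[0,b]$. Both are risk neutral, and the agent participates if promised expected utility $wT$. Under full information the principal would order effort $1$ and pay at rate $w+1/2$. We assume $0<w<b-1/2$, so that this wage is strictly below the cap. The \textit{loss} of a contract is the amount by which the principal's profit falls short of the full information profit.

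The role of memory in contracts is an old theme. Rogerson \cite{Rog85} showed that optimal repeated contracts use the past, and Ohlendorf and Schmitz \cite{OS12} found the same for two periods under risk neutrality and limited liability. In the model of Holmstr\"om and Milgrom \cite{HM87}, on the other hand, aggregate output is enough. Since Sannikov \cite{San08}, the continuous time theory has stored the past in the agent's promised utility; see \cite{CPT18}, and for recent work on limited liability and on continuous payments \cite{BDV26} and \cite{SZZ26}. Markovian contracts are known to be suboptimal in Markov decision processes \cite{BBC24}. Rates of approach to efficiency under other restrictions on contracts have been obtained by Dutta and Radner \cite{DR94}, Frick, Iijima and Ishii \cite{FII23} and Sugaya and Wolitzky \cite{SW25}.

The work closest to ours is that of Djehiche and Helgesson \cite{DH14}. In their Section 5 they consider the dynamics and preferences above with a cash-flow of feedback type $s(t,x(t))$. They reduce the Agent's problem to a forced Burgers equation. The Principal's problem becomes a control problem for a Fokker-Planck equation with non-local dependence on the control, which they leave unsolved. The promised utility method does not directly apply, since the promise is now required to be a function of time and output. Their general framework confines payments to a set $S$, and we take $S=[0,b]$. Some restriction is needed for the question to have content (Remark \ref{RemUnbounded}).

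Our goal is to find the value of this problem up to $O(\sigma^2)$ when $N=T/\sigma^2$ is large, that is, for small noise or a long horizon. With $b$ and $w$ fixed as above, we prove that the infimum of the loss is
\begin{equation*}
\begin{array}{ll}
O(\sigma^2) & \text{over cash-flows with memory (Theorem \ref{ThmMemory}),}\\[3pt]
\sigma^2\big(\kappa\log_2\log N+O(1)\big) & \text{over feedback cash-flows (Theorem \ref{ThmMain}),}\\[3pt]
\sigma^2\big(\tfrac12\log N+O(1)\big) & \text{over non-decreasing ones (Theorem \ref{ThmMonotone}),}
\end{array}
\end{equation*}
where $\kappa=-\log(1-1/\sqrt{2b})$. The second line is the main result. We know of no earlier rate for feedback cash-flows in this model.

Here is the heuristic reason for the iterated logarithm. A principal without memory can record the past in the output itself. To do so the principal divides the state space into lanes, separated by unpaid gaps, and pays different wages in different lanes. Take $\sigma=1$ and let $\tau$ be the time remaining. A lane must be wider than $\sqrt\tau$ if the noise is to stay inside it. It must be narrower than about $\tau$, because the promised utility has slope one across the lane and is at most $b\tau$. The lanes must therefore be subdivided each time $\tau$ falls to its square root, which happens $\log_2\log T$ times. The cap on wages forces the gaps to fill a fraction $1/\sqrt{2b}$ of the line, and steering clear of the new gaps costs $\kappa$ each time.

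Section \ref{Preliminaries} collects the tools we use. In Section \ref{TheProblem} we formulate the problem and prove the main result. Section \ref{Comparisons} treats the two other classes of cash-flows, and Section \ref{View} records what remains open. Two technical lemmas are placed in the Appendix.

\section{Preliminaries}\label{Preliminaries}

Let $W$ be a one-dimensional Brownian motion on $(\Omega,\mathcal F,\mathbb F,\Prob)$, where $\mathbb F$ is its augmented filtration. We write $\mathcal E[0,T]$ for the real progressively measurable processes $e$ with $\E\int_0^Te(t)^2dt<\infty$. The heat semigroup is $G_\tau f(z):=\E f(z+W_\tau)$, Lebesgue measure is $|\cdot|$, and $\log$ is the natural logarithm. We use the following standard results.
\begin{description}
\item[(P1)] If $\beta$ is bounded and Borel, then $dz=\beta(t,z)dt+dW_t$ has a pathwise unique strong solution, which is a Markov process \cite{Ver81}.
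\item[(P2)] If $e\in\mathcal E[0,T]$, the law of $\int_0^\cdot e\,dt+W$ is absolutely continuous with respect to Wiener measure \cite[Chapter 7]{LS01}.
\item[(P3)] For $f\in L^2(\R)$, the function $f^*(t):=\sup_{h>0}h^{-1}\int_t^{t+h}|f|$ satisfies $\int (f^*)^2\le4\int f^2$ \cite{HL30}.
\item[(P4)] A continuous martingale starting at $0$, with quadratic variation at most $V$, reaches the level $r>0$ with probability at most $\exp(-r^2/(2V))$.
\end{description}
We also need a familiar consequence of the identity between control energy and relative entropy (see F\"ollmer \cite{Fol88}).

\begin{lemma}\label{LemEntropy}
Let $z(\cdot)$ be as in (P1), let $t_0<t_1$ and let $A\subseteq\R$ be Borel. If $q=\Prob(z(t_1)\in A)$ and $G_{t_1-t_0}\one_A\le q_0$ everywhere, with $q_0>0$, then
\begin{equation*}
\frac12\E\int_{t_0}^{t_1}\beta(t,z(t))^2dt\ \ge\ q\log\frac q{q_0}+(1-q)\log(1-q).
\end{equation*}
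\end{lemma}
\begin{proof}
By Girsanov's theorem, the left side is the relative entropy of the law of $z$ on $[0,t_1]$ with respect to the law obtained by removing the drift on $[t_0,t_1]$. The latter law gives the event $\{z(t_1)\in A\}$ probability at most $q_0$. Relative entropy decreases when both laws are restricted to this event and its complement.
\end{proof}

\section{The Problem}\label{TheProblem}

We work in the strong formulation. For an effort $e\in\mathcal E[0,T]$ the output is
\begin{equation*}
dx(t)=e(t)dt+\sigma dW_t,\qquad x(0)=0.
\end{equation*}
A \textit{cash-flow} is a progressively measurable functional $s$ of the output path with values in $[0,b]$. It is a \textit{feedback} cash-flow if it has the form $s(t,x(t))$ with $s$ Borel. It is \textit{monotone} if in addition $s(t,\cdot)$ is non-decreasing for every $t$. The cost functionals are
\begin{equation*}
\J_A(e;s):=\E\int_0^T\Big(\frac{e(t)^2}2-s(t)\Big)dt,\qquad
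\J_P(e;s):=\E\Big[\int_0^Ts(t)dt-x(T)\Big].
\end{equation*}

\noindent\textbf{The Agent's problem:} Given $s$, find $\bar e\in\mathcal E[0,T]$ minimizing $\J_A(\cdot\,;s)$.

\smallskip
\noindent\textbf{The Principal's problem:} Minimize $\J_P(\bar e;s)$ over \textit{contracts}, meaning pairs $(\bar e,s)$ in which $\bar e$ solves the Agent's problem and $\J_A(\bar e;s)\le-wT$.

\smallskip
Throughout the paper we assume
\begin{description}
\item[(A)] $0<w<b-\frac12$,
\end{description}
and we put
\begin{equation*}
a:=\sqrt{2b}>1,\qquad \rho:=1-1/a,\qquad \kappa:=\log(1/\rho).
\end{equation*}
Since $\J_A+\J_P=-T/2+\frac12\E\int_0^T(e-1)^2dt$, the full information cost of the principal is $(w-\frac12)T$.

\begin{definition}
The \textit{loss} of a contract is
\begin{equation}\label{EqLoss}
\Loss:=\J_P(\bar e;s)-(w-\tfrac12)T=\frac12\E\int_0^T(\bar e(t)-1)^2dt+\big(-wT-\J_A(\bar e;s)\big).
\end{equation}
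Its infima over all, over feedback and over monotone cash-flows are denoted by $\Loss_{\rm all}$, $\Loss_{\rm fb}$ and $\Loss_{\rm mon}$.
\end{definition}

\begin{remark}\label{RemUnbounded}
Without bounds on payments, forgetting is free. The cash-flow $s(t,x)=h^{-1}x\one_{\{t>T-h\}}+\text{const}$ induces $\bar e(t)=\min\{1,(T-t)/h\}$. For the right constant its loss is $h/6$, which is arbitrarily small.
\end{remark}

Replacing $x(t),e(t),s(t)$ by $\sigma^{-2}x(\sigma^2t),e(\sigma^2t),s(\sigma^2t)$ gives the same problem with volatility $1$ and horizon $T/\sigma^2$, with all costs divided by $\sigma^2$. \textit{In all proofs we therefore take $\sigma=1$.} Constants $C$ and implied constants depend only on $b$ and $w$. We write
\begin{equation*}
\tau:=T-t,\qquad z(t):=x(t)-t,\qquad u(t):=e(t)-1,
\end{equation*}
so that $dz=u\,dt+dW_t$ and efficient effort means $u=0$.

\subsection{The Agent's problem for a feedback cash-flow}
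We use the Hopf-Cole transformation, as is customary for quadratic effort costs (cf.\ \cite{CWZ09}, \cite{DH14}). Given a feedback cash-flow $s$, define
\begin{equation}\label{EqFK}
v(t,x):=\E\exp\int_t^Ts(r,x+W_{r-t})dr,\qquad M(t,z):=\log v(t,z+t)-z+\frac\tau2.
\end{equation}
Since $0\le s\le b$,
\begin{equation}\label{EqBand}
\frac\tau2\le M(t,z)+z\le\frac\tau2+b\tau.
\end{equation}

\begin{lemma}\label{LemAgent}
The derivative $M_z$ exists and is bounded and continuous. If $u\in\mathcal E[0,T]$ and $z(\cdot)$ starts from the point $z$ at time $t$ with drift $u$, then for $0\le h\le\tau$
\begin{equation}\label{EqVerif}
M(t,z)=\E\Big[\int_t^{t+h}\Big(s-\frac{u^2}2+\frac{(u-M_z)^2}2\Big)dr+M(t+h,z(t+h))\Big],
\end{equation}
where $s$ and $M_z$ are evaluated along the path. The Agent's problem has the unique solution $\bar e(t)=1+M_z(t,z(t))$, and $\J_A(\bar e;s)=T/2-M(0,0)$.
\end{lemma}
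\begin{proof}
The bounded function $v\geq1$ satisfies $v(t,\cdot)=1+\int_t^TG_{r-t}(sv)(r,\cdot)dr$. By Lemma \ref{LemIto}, $v_x$ is bounded and continuous and $dv=-sv\,dt+v_x\,dx$ along the path. Hence $dM=-(s+M_z^2/2)dt+M_z\,dz$, which gives (\ref{EqVerif}). As $M(T,z)=-z$, the case $t=z=0$, $h=T$ reads
\begin{equation*}
\J_A(e;s)=\frac T2-M(0,0)+\frac12\E\int_0^T(u-M_z)^2dt.
\end{equation*}
By (P1) exactly one effort makes the last term vanish.
\end{proof}

Conversely, suppose that a smooth function with bounded $z$-derivative solves
\begin{equation}\label{EqHJB}
M_t+\tfrac12M_{zz}+\tfrac12M_z^2+s(t,z+t)=0,\qquad M(T,z)=-z.
\end{equation}
By It\^o's formula it satisfies (\ref{EqVerif}). It therefore equals $\max_u\E[\int_t^T(s-u^2/2)dr-z(T)]$, and so coincides with the function $M$ in (\ref{EqFK}).

\begin{remark}
The linear equation behind (\ref{EqFK}) is $v_t+\frac12v_{xx}+sv=0$. The cash-flow enters as a potential, and not as a source term as written in \cite[Section 5]{DH14}. We do not use the explicit formula given there.
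\end{remark}

\subsection{A lower bound for all feedback cash-flows}
Fix a feedback cash-flow. In this subsection $u(r)=M_z(r,z(r))$ is the optimal drift, and $\E_{t,z}$ refers to the optimal process started from $z$ at time $t$. Put
\begin{equation*}
\gamma:=\frac{a^2}{a^2+(a-1)^2}\in(0,1).
\end{equation*}
For $t<T$ and $\delta>0$, let $A(t,\delta)$ be the closure of the set of points $z$ such that
\begin{equation}\label{EqGood}
\E_{t,z}\int_t^{t+h}u(r)dr\ge-\delta h\qquad\text{for all }0<h\le\gamma\tau.
\end{equation}
From these states the agent hardly shirks. The key observation is that they cannot fill much more than a fraction $\rho$ of the line.

\begin{lemma}\label{LemDensity}
For every bounded interval $I$ we have $|A(t,\delta)\cap I|\le(\rho+\delta)|I|+b\tau$.
\end{lemma}
\begin{proof}
Write $A=A(t,\delta)$. We first show that for $z\in A$ and $d>0$,
\begin{equation}\label{EqOneSided}
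M_z(t,z)\ge-\delta,\qquad M(t,z)-M(t,z+d)\le(a+\delta)d.
\end{equation}
By continuity we may assume that $z$ satisfies (\ref{EqGood}). Letting $h\to0$ there gives the first inequality. Let $z(\cdot)$ be the optimal path from $(t,z)$. By (\ref{EqVerif}),
\begin{equation}\label{EqUpperM}
M(t,z)\le bh+\E_{t,z}\Big[-\frac12\int_t^{t+h}u^2dr+M(t+h,z(t+h))\Big].
\end{equation}

Suppose that $d\le a\gamma\tau$ and take $h=d/a$. An agent who starts from $z+d$ and uses the drift $u-a$ arrives at $z(t+h)$ at time $t+h$. Since $s\ge0$, (\ref{EqVerif}) gives
\begin{equation*}
M(t,z+d)\ge\E_{t,z}\Big[-\frac12\int_t^{t+h}(u-a)^2dr+M(t+h,z(t+h))\Big].
\end{equation*}
Subtracting this from (\ref{EqUpperM}) and using (\ref{EqGood}), we get
\begin{equation*}
M(t,z)-M(t,z+d)\le bh+\tfrac12a^2h+a\delta h=(a+\delta)d.
\end{equation*}

Suppose instead that $d>a\gamma\tau$ and take $h=\gamma\tau<d/a$. By (\ref{EqUpperM}), (\ref{EqBand}) and (\ref{EqGood}), we have $M(t,z)\le-z+b\tau+(\tau-h)/2+\delta h$. Also $M(t,z+d)\ge-z-d+\tau/2$. The choice of $\gamma$ gives $b\tau-h/2=(a^2-a)h$, so
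\begin{equation*}
M(t,z)-M(t,z+d)\le d+(a^2-a)h+\delta h\le(a+\delta)d.
\end{equation*}
This proves (\ref{EqOneSided}).

We may assume that $I$ is closed and meets $A$. Let $\alpha=\min(A\cap I)$, $\beta=\max I$ and $m=|A\cap I|$. The set $[\alpha,\beta]\setminus A$ is a countable union of disjoint intervals with left endpoints in $A$. Integrate $-M_z(t,\cdot)$ over these intervals and over $A\cap I$. By (\ref{EqBand}) and (\ref{EqOneSided}),
\begin{equation*}
\beta-\alpha-b\tau\le M(t,\alpha)-M(t,\beta)\le\delta m+(a+\delta)(\beta-\alpha-m).
\end{equation*}
Thus $am\le(a-1+\delta)|I|+b\tau$, and the claim follows since $a>1$.
\end{proof}

An agent who rarely shirks must steer into these sets, and this has a cost.

\begin{lemma}\label{LemBlock}
There are constants $\theta_0\geq3$ and $C$, depending only on $b$, such that whenever $\theta\ge\theta_0$ and $\Theta:=\theta^2\log^2\theta\le T$,
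\begin{equation*}
\frac12\E\int_{T-\Theta}^{T-\theta}u(t)^2dt\ge\kappa-\frac C{\log\theta}.
\end{equation*}
\end{lemma}
\begin{proof}
We may assume that the left side is at most $\kappa$. Let $U=u\one_{[T-\Theta,T-\theta]}$. By (P3), $\int\E[U^*(t)^2]dt\le8\kappa$. Put $K=1/(1-\gamma)$ and take $\theta_0$ so large that $\Theta\ge4K\theta$. There is a deterministic time $t$ with
\begin{equation*}
K\theta\le\tau\le2K\theta,\qquad \E[U^*(t)^2]\le8\kappa/\theta.
\end{equation*}
Note that $[t,t+\gamma\tau]\subseteq[T-\Theta,T-\theta]$. Let $\delta=\theta^{-1/3}$ and $A=A(t,\delta)$. On the event $\{z(t)\notin A\}$ condition (\ref{EqGood}) fails, so $\E[U^*(t)\mid\mathcal F_t]>\delta$ by the Markov property. Hence
\begin{equation*}
q:=\Prob(z(t)\in A)\ge1-\delta^{-2}\E[U^*(t)^2]\ge1-8\kappa\theta^{-1/3}.
\end{equation*}
On the other hand, Lemmas \ref{LemDensity} and \ref{LemGauss}(i) give
\begin{equation*}
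G_{\Theta-\tau}\one_A\le q_0:=\rho+\delta+\frac{2Kb\theta}{\sqrt{\Theta/2}}=\rho+O\Big(\frac1{\log\theta}\Big).
\end{equation*}
Now apply Lemma \ref{LemEntropy} on $[T-\Theta,t]$.
\end{proof}

\begin{theorem}[Lower Bound]\label{ThmLower}
Let $\sigma=1$ and $T\ge3$. For every feedback cash-flow with values in $[0,b]$,
\begin{equation*}
\frac12\E\int_0^T(\bar e(t)-1)^2dt\ge\kappa\log_2\log T-C.
\end{equation*}
\end{theorem}
\begin{proof}
Define $\theta_{j+1}=\theta_j^2\log^2\theta_j$ and $\mu_j=\log\theta_j$. Then $\mu_{j+1}=2\mu_j+2\log\mu_j$, so $\mu_j\ge2^j\mu_0$ and
\begin{equation*}
\log_2\mu_{j+1}=\log_2\mu_j+1+O(\mu_j^{-1}\log\mu_j).
\end{equation*}
The errors are summable. Hence the number of $j$ with $\theta_{j+1}\le T$ is $\log_2\log T+O(1)$. Apply Lemma \ref{LemBlock} to each of these $\theta_j$ and sum, using $\sum_j1/\mu_j<\infty$.
\end{proof}

\subsection{A cash-flow built from staircases}

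\begin{theorem}[Upper Bound]\label{ThmUpper}
Let (A) hold and $\sigma=1$. For all sufficiently large $T$ there is a $C^\infty$ feedback cash-flow with values in $[0,b]$ such that $\J_A(\bar e;s)=-wT$ and $\Loss\le\kappa\log_2\log T+C$.
\end{theorem}

We prescribe $M$ and read off $s$ from (\ref{EqHJB}). The function $M$ passes through a sequence of staircases $f_k$, whose flat parts are the lanes. Before $f_k$ appears, a small correction $\psi_k$ steers the output to where its lanes will be. This correction is a Doob $h$-transform.

\begin{proof}
Let $\ell_*$ be a large constant depending only on $b$ and $w$. Implied constants in terms of the form $O(\lambda_k^{-1})$ and $O(\lambda_k^{-2})$ below do not depend on $\ell_*$.

\smallskip
\noindent\textit{Step 1: Scales.} The map $\ell\mapsto\ell^2/\log^6\ell$ is increasing on $[\ell_*,\infty)$. Iterating its inverse from $T^{2/3}$, we find for large $T$ an integer $n\geq2$ and numbers $\ell_1<\dots<\ell_n$ such that, with $\lambda_k:=\log\ell_k$,
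\begin{equation*}
\ell_*\le\ell_1\le\ell_*^2,\qquad \ell_{k+1}=\ell_k^2/\lambda_k^6,\qquad\ell_n=T^{2/3}.
\end{equation*}
We have $1.9\lambda_k\le\lambda_{k+1}\le2\lambda_k$. As in the proof of Theorem \ref{ThmLower},
\begin{equation}\label{EqCount}
n=\log_2\log T+O(1),\qquad\sum_k\lambda_k^{-1}\le C.
\end{equation}
Define
\begin{equation*}
\begin{array}{lll}
r_k:=\ell_k/\lambda_k,\quad&\tau_k:=\ell_k\lambda_k^2\quad&(1\le k\le n),\\[3pt]
\tau_k':=2\tau_{k+1}+\ell_k,\quad&\tau_k'':=\ell_k^{5/2}&(1\le k<n),
\end{array}
\end{equation*}
and $\tau_{n+1}:=\tau_n':=T$. For $k<n$ we have
\begin{equation}\label{EqOrder}
\ell_k^2\lambda_k^{-4}\le\tau_{k+1}\le4\ell_k^2\lambda_k^{-4},\qquad\tau_k'<\tau_k''<2\tau_k''<\tau_{k+2}.
\end{equation}
For $k\le n$ we have
\begin{equation}\label{EqShort}
4\tau_k\le\tau_{k+1}\le\ell_k^2/2,\qquad \tau_k'\le9r_k^2/\lambda_k^2.
\end{equation}

\smallskip
\noindent\textit{Step 2: Staircases and corrections.} Let $a_k:=(2b-4/\lambda_k)^{1/2}$ for $k<n$, let $a_n:=(1+w)^{1/2}$, and put $\rho_k:=1-1/a_k$. By (A), for $\ell_*$ large,
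\begin{equation*}
1+w\le a_k^2\le2b-4/\lambda_k\qquad(1\le k\le n).
\end{equation*}
Fix a smooth probability density $\phi$ supported in $[-1,1]$. Write $\phi_k=r_k^{-1}\phi(\cdot/r_k)$ and $d_k(z)=\dist(z,\ell_k\mathbb Z)$. Put $f_0(z):=-z$, and for $1\le k\le n$ define
\begin{equation*}
f_k(0):=0,\qquad f_k':=-a_k\,\phi_k*\one_{\{d_k\ge\rho_k\ell_k/2\}},\qquad B_k:=\{d_k\le\rho_k\ell_k/2-4r_k\}.
\end{equation*}
The function $f_k'$ is $\ell_k$-periodic with mean $-1$. Consequently
\begin{equation}\label{EqStair}
\begin{gathered}
|f_k(z)+z|\le a\ell_k,\qquad-a_k\le f_k'\le0,\qquad|f_k''|\le a\|\phi'\|_{L^1}/r_k,\\
f_k'(z)=0\quad\text{if }\dist(z,B_k)\le3r_k.
\end{gathered}
\end{equation}
The set $B_k$ consists of intervals of length $(\rho_k-8/\lambda_k)\ell_k$ centered on $\ell_k\mathbb Z$.

For $k<n$ let $\psi_k(\tau,z):=\log G_\tau\one_{B_k}(z)$. Each interval $[z-\ell_k,z+\ell_k]$ contains a component of $B_k$, whose length exceeds $\sqrt{2\pi\tau_{k+1}}$ by (\ref{EqOrder}). Hence $\psi_k(\tau_{k+1},\cdot)\ge-\ell_k^2/(2\tau_{k+1})\ge-\lambda_k^4$. By the semigroup property this bound persists for larger $\tau$. Lemma \ref{LemGauss}(ii) now gives, for $\tau\ge\tau_{k+1}$,
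\begin{equation}\label{EqPsi}
-\lambda_k^4\le\psi_k\le0,\qquad(\partial_z\psi_k)^2+|\partial_z^2\psi_k|+|\partial_\tau\psi_k|\le24\lambda_k^8\ell_k^{-2}\le\ell_k^{-3/2}.
\end{equation}
By Lemma \ref{LemGauss}(i),
\begin{equation}\label{EqPsiStart}
\exp\psi_k(\tau_k'',\cdot)\ge\rho_k-8/\lambda_k-\ell_k^{-1/4}=\rho-O(\lambda_k^{-1})\ge\rho/2.
\end{equation}

\smallskip
\noindent\textit{Step 3: The cash-flow.} Fix a smooth non-decreasing $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put
\begin{equation*}
\chi_k(\tau):=\chi\Big(\frac\tau{\tau_k}-1\Big),\qquad
\omega_k(\tau):=\chi\Big(\frac{\tau-2\tau_{k+1}}{\ell_k}\Big)-\chi\Big(\frac{\tau-\tau_k''}{\ell_k}\Big).
\end{equation*}
The function $\omega_k$ equals $1$ on $[\tau_k',\tau_k'']$. It is supported in $[\tau_k'-\ell_k,\tau_k''+\ell_k]\subset(\tau_{k+1},\tau_{k+2})$, so these supports are disjoint. Define
\begin{equation*}
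f:=f_0+\sum_{k=1}^n\chi_k\,(f_k-f_{k-1}),\qquad\psi:=\sum_{k=1}^{n-1}\omega_k\psi_k,\qquad\Psi:=f+\psi,
\end{equation*}
and $R:=\Psi_\tau-\frac12\Psi_{zz}-\frac12\Psi_z^2$.

For $\tau\le\tau_1$ we have $\Psi=-z$ and $R=-1/2$. For $\tau\in[\tau_k,\tau_{k+1}]$ with $1\le k\le n$, we have $f=(1-\chi_k)f_{k-1}+\chi_kf_k$ and $\psi=\omega_{k-1}\psi_{k-1}$, where $\psi=0$ if $k=1$. On this interval $f_\tau=O(\ell_k/\tau_k)=O(\lambda_k^{-2})$. The terms $f_{zz},\psi_\tau,\psi_z,\psi_{zz}$ are also $O(\lambda_k^{-2})$, by (\ref{EqStair}), (\ref{EqPsi}) and the inequality $\ell_{k-1}\ge\sqrt{\ell_k}$ for $k\geq2$. Thus, for $\ell_*$ large,
\begin{equation}\label{EqR}
\Big|R+\frac{f_z^2}2\Big|\le\frac1{2\lambda_k},\qquad 0\le\frac{f_z^2}2\le b-\frac2{\lambda_k}\qquad(\tau_k\le\tau\le\tau_{k+1}).
\end{equation}
Let $c_0(\tau):=b-1/\log(\tau+\tau_1)$. On $[\tau_k,\tau_{k+1}]$ we have $\ell_k\le\tau+\tau_1\le\ell_k^2$, so $b-c_0$ lies between $1/(2\lambda_k)$ and $1/\lambda_k$. Together with the case $\tau\le\tau_1$, this shows that $0\le c_0+R\le b$ on $[0,T]\times\R$.

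It remains to meet the participation constraint. Put
\begin{equation*}
c(\tau):=c_0(\tau)+\chi\Big(\frac\tau{2\tau_n}-1\Big)\big(\bar c-c_0(\tau)\big),
\end{equation*}
where the constant $\bar c$ is determined by $\int_0^Tc\,d\tau=(w+\frac12)T$. Then $\bar c=w+\frac12+O(\tau_n/T)$. For $\tau\ge2\tau_n$ we have $f=f_n$ and so $f_z^2/2\le(1+w)/2$. By (A) and (\ref{EqR}), $0\le\bar c+R\le b$ for these $\tau$ once $T$ is large. By convexity, the smooth function
\begin{equation*}
s(t,x):=c(T-t)+R(T-t,x-t)
\end{equation*}
takes values in $[0,b]$. The function $M(t,z)=\Psi(\tau,z)+\int_0^\tau c$ solves (\ref{EqHJB}), and $|M_z|\le a+1$. Since $\Psi(T,0)=f_n(0)=0$, Lemma \ref{LemAgent} gives $\J_A(\bar e;s)=-wT$. Therefore
\begin{equation}\label{EqLossPsi}
\Loss=\frac12\E\int_0^T\Psi_z(T-t,z(t))^2dt,\qquad dz=\Psi_z(T-t,z)dt+dW_t.
\end{equation}

\smallskip
\noindent\textit{Step 4: The cost of steering.} Let $\tilde z$ solve $d\tilde z=\psi_z(T-t,\tilde z)dt+dW_t$ with $\tilde z(0)=0$, and write $Z_\tau:=\tilde z(T-\tau)$. While $\tau\in[\tau_k',\tau_k'']$ we have $\psi=\psi_k$, and $\exp\psi_k$ solves the heat equation. It\^o's formula gives
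\begin{equation}\label{EqDoob}
d\psi_k(T-t,\tilde z(t))=\tfrac12(\partial_z\psi_k)^2dt+\partial_z\psi_k\,dW_t.
\end{equation}
By $\psi_k\le0$ and (\ref{EqPsiStart}),
\begin{equation*}
\frac12\E\int_{\tau_k'}^{\tau_k''}\psi_z(\tau,Z_\tau)^2d\tau=\E\big[\psi_k(\tau_k',Z_{\tau_k'})-\psi_k(\tau_k'',Z_{\tau_k''})\big]\le\kappa+O(\lambda_k^{-1}).
\end{equation*}
The rest of the support of $\omega_k$ has length at most $2\ell_k$, and by (\ref{EqPsi}) contributes at most $\ell_k^{-1/2}$. Summing over $k$,
\begin{equation}\label{EqSteer}
\frac12\E\int_0^T\psi_z(\tau,Z_\tau)^2d\tau\le\kappa n+C.
\end{equation}

\smallskip
\noindent\textit{Step 5: The output stays in its lanes.} For $1\le k\le n$, let $D_k$ be the event that $\dist(Z_\tau,B_k)>3r_k$ for some $\tau\le\tau_k'$. Put $\varepsilon_k:=\exp(-\lambda_k^2/18)$. We claim that $\Prob(D_k)\le C\varepsilon_k$.

Let $k<n$. By (\ref{EqDoob}), $\exp(-\psi_k)$ is a bounded martingale along $\tilde z$ while $\tau\in[\tau_k',\tau_k'']$. So $\E\exp(-\psi_k(\tau_k',Z_{\tau_k'}))\le2/\rho$ by (\ref{EqPsiStart}). If $\dist(z,B_k)>r_k$, then $\exp\psi_k(\tau_k',z)\le2\varepsilon_k$ by (\ref{EqShort}). Markov's inequality gives
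\begin{equation*}
\Prob\big(\dist(Z_{\tau_k'},B_k)>r_k\big)\le4\varepsilon_k/\rho.
\end{equation*}
This also holds for $k=n$, because $Z_T=0\in B_n$. During the remaining time $\tau_k'$, (\ref{EqPsi}) shows that the drift moves $\tilde z$ by at most
\begin{equation*}
\ell_k^{1/4}+\sum_{j<k}2\tau_j''\ell_j^{-3/4}=\ell_k^{1/4}+2\sum_{j<k}\ell_j^{7/4}\le r_k,
\end{equation*}
where we used $\ell_j\le\ell_{j+1}^{1/1.9}$. By (P4) and (\ref{EqShort}), the noise moves it by more than $r_k$ during this time with probability at most $2\varepsilon_k$. This proves the claim.

Let $\zeta:=T\wedge\inf\{t:f_z(T-t,\tilde z(t))\ne0\}$. Up to time $\zeta$ the process $\tilde z$ solves the equation in (\ref{EqLossPsi}), whose drift is Lipschitz in $z$. Hence $z=\tilde z$ on $[0,\zeta]$. The function $f_0$ has non-zero weight in $f$ only when $\tau\le2\tau_1$, and $f_k$ only when $\tau\le\tau_k'$. By (\ref{EqStair}), $T-\zeta\le2\tau_1+\sum_k\tau_k'\one_{D_k}$, and therefore
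\begin{equation*}
\E[T-\zeta]\le2\tau_1+C\sum_k\exp(2\lambda_k-\lambda_k^2/18)\le C.
\end{equation*}
Split the integral in (\ref{EqLossPsi}) at $\zeta$. By (\ref{EqSteer}) we get $\Loss\le\kappa n+C+\frac12(a+1)^2\E[T-\zeta]$, and (\ref{EqCount}) completes the proof.
\end{proof}

\subsection{Conclusion}
The last term in (\ref{EqLoss}) is non-negative for every contract. Combining Theorems \ref{ThmLower} and \ref{ThmUpper} and undoing the scaling, we obtain the main result.

\begin{theorem}[The Cost of Forgetting]\label{ThmMain}
Let (A) hold. There are constants $C$ and $N_0$, depending only on $b$ and $w$, such that for $T/\sigma^2\ge N_0$,
\begin{equation*}
\left|\frac{\Loss_{\rm fb}}{\sigma^2}-\log\Big(\frac{\sqrt{2b}}{\sqrt{2b}-1}\Big)\,\log_2\log\frac T{\sigma^2}\right|\le C.
\end{equation*}
The same estimate holds if only $C^\infty$ feedback cash-flows are allowed.
\end{theorem}

\begin{remark}
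The leading constant does not depend on $w$. It blows up as the cap $b$ decreases to $1/2$, the cost of efficient effort, and it behaves like $1/\sqrt{2b}$ for large $b$.
\end{remark}

\section{Two Solved Comparisons}\label{Comparisons}

\subsection{Cash-flows with memory}
To see that the iterated logarithm is caused by forgetting, we exhibit a contract with bounded loss that keeps one number in memory. It is a promised utility contract of the type introduced in \cite{San08}.

\begin{theorem}\label{ThmMemory}
Let (A) hold. For all $T,\sigma>0$ we have
\begin{equation*}
0\le\Loss_{\rm all}\le\sigma^2\big(w^{-2}+(b-\tfrac12-w)^{-2}\big).
\end{equation*}
In particular, $\Loss_{\rm fb}-\Loss_{\rm all}$ also satisfies the estimate of Theorem \ref{ThmMain}.
\end{theorem}
\begin{proof}
For $t<T$ let $y(t):=w+\int_0^t(T-r)^{-1}dz(r)$, defined pathwise by integration by parts. Let $\zeta\le T$ be the exit time of $y$ from $(0,b-\frac12)$. If $z$ is a Brownian motion, the quadratic variation of $y$ is $1/\tau-1/T$, so $\zeta<T$ almost surely. By (P2) the same holds under every effort.

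Pay $s(t)=y(t)+\frac12$ before $\zeta$ and $s(t)=y(\zeta)$ afterwards. These rates lie in $[0,b]$. Since $d(\tau y)=-y\,dt+dz$, the total payment is $wT+x(\zeta)-\zeta/2$. Hence
\begin{equation*}
\J_A(e;s)=-wT+\frac12\E\int_0^\zeta(e-1)^2dt+\frac12\E\int_\zeta^Te^2dt.
\end{equation*}
The minimum $-wT$ is attained by $\bar e=\one_{[0,\zeta)}$, with $\zeta$ computed from the path $z=W$. The loss is $\frac12\E[T-\zeta]$. By (P4),
\begin{equation*}
\Prob(T-\zeta>\tau)\le\exp(-w^2\tau/2)+\exp\big(-(b-\tfrac12-w)^2\tau/2\big),
\end{equation*}
and we integrate over $\tau>0$.
\end{proof}

\subsection{Monotone cash-flows}
The schedule of Theorem \ref{ThmUpper} sometimes pays less for more output. The next result shows that this cannot be avoided.

\begin{theorem}\label{ThmMonotone}
Let (A) hold. There are constants $C$ and $N_0$, depending only on $b$ and $w$, such that for $T/\sigma^2\ge N_0$,
\begin{equation*}
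\left|\frac{\Loss_{\rm mon}}{\sigma^2}-\frac12\log\frac T{\sigma^2}\right|\le C.
\end{equation*}
\end{theorem}
\begin{proof}
\textit{Lower bound.} If $s$ is monotone, then $\log v(t,\cdot)$ is non-decreasing, with values in $[0,b\tau]$. Its derivative is $1+M_z$, so $A_t:=\{z:M_z(t,z)\ge-\frac12\}$ satisfies $|A_t|\le2b\tau$. Let $u$ be the optimal drift, which is bounded, and put
\begin{equation*}
\Gamma_t:=\exp\Big(\int_0^tu\,dW+\frac12\int_0^tu^2dr\Big).
\end{equation*}
Under $\Gamma_T^{-1}d\Prob$ the process $z$ is a Brownian motion.

Let $m=\lfloor T/2\rfloor$ and $t_j=T-j+1$. For $1\le j\le m$, let $E_j\in\mathcal F_{t_j}$ be the event that $z(t)\in A_t$ during at least half of $[t_{j+1},t_j]$. Let $E_{m+1}=\Omega$. At times $t\ge T/2$ the Brownian density is at most $T^{-1/2}$, so Markov's inequality gives
\begin{equation*}
\E\big[\Gamma_{t_j}^{-1}\one_{E_j}\big]\le4bj/\sqrt T\qquad(1\le j\le m).
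\end{equation*}
For $j=m+1$ this holds because the right side exceeds $1$. Let $\nu$ be the least $j$ for which $E_j$ occurs, and put $I_j=\int_{t_j}^Tu\,dW$ and $V_j=\int_{t_j}^Tu^2dt$. For each $j$ we have $\E\exp(-I_j/2-V_j/8)=1$. Summing over the possible values of $\nu$,
\begin{equation*}
\E\big[\nu^{-3}\Gamma_{t_\nu}^{-1}\big]\le8b/\sqrt T,\qquad\E\big[\nu^{-2}\exp(-I_\nu/2-V_\nu/8)\big]\le2.
\end{equation*}
By Jensen's inequality,
\begin{equation*}
\E\log\Gamma_{t_\nu}\ge\tfrac12\log T-3\E\log\nu-C,\qquad\E[I_\nu+V_\nu/4]\ge-4\E\log\nu-C.
\end{equation*}
For $j<\nu$ we have $u<-\frac12$ on at least half of $[t_{j+1},t_j]$, so $V_\nu\ge(\nu-1)/8$. Since $\log\Gamma_T=\log\Gamma_{t_\nu}+I_\nu+V_\nu/2$, we conclude that
\begin{equation*}
\frac12\E\int_0^Tu^2dt=\E\log\Gamma_T\ge\frac12\log T+\E\Big[\frac{\nu-1}{32}-7\log\nu\Big]-C.
\end{equation*}
The expression in brackets is bounded below by an absolute constant.

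\smallskip
\textit{Upper bound.} Let $\Phi$ be the standard normal distribution function. For $c>0$ define
\begin{equation*}
p:=\Phi\Big(\frac{x-T-1}{\sqrt{\tau+1}}\Big),\qquad v:=1-p+p\exp(c\tau),\qquad s:=\frac{c\,p\exp(c\tau)}v.
\end{equation*}
Then $s$ is increasing in $x$ and takes values in $[0,c]$. The bounded function $v$ solves $v_t+\frac12v_{xx}+sv=0$ with $v(T,\cdot)=1$, so it is the function in (\ref{EqFK}). Choose $c$ so that $\log v(0,0)=wT$, which means $\J_A(\bar e;s)=-wT$. The Gaussian tail estimate gives
\begin{equation*}
cT=(w+\tfrac12)T+\tfrac12\log T+O(1).
\end{equation*}
Thus $w+\frac12\le c\le b$ for large $T$. From $\J_P\le cT-\E x(T)$ we get
\begin{equation}\label{EqMonLoss}
\Loss\le\tfrac12\log T+\E[T-x(T)]+C.
\end{equation}

Let $\eta(t):=(T+1-x(t))/(\tau+1)$, so that $\eta(0)=1$. The inequality $\Phi'(y)\ge y\Phi(-y)$ yields
\begin{equation*}
\bar e=\frac{v_x}v=\Big(1-\frac1v\Big)\frac{p_x}p\ge\Big(1-\frac1v\Big)\eta^+\geq0.
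\end{equation*}
Moreover $d\eta=((\eta-\bar e)dt-dW_t)/(\tau+1)$, so the drift of $\eta$ is at most $\eta^+/v$. Put $\bar\eta=\sqrt{1+w}$. While $\eta\le\bar\eta$,
\begin{equation*}
v\ge\exp(c\tau)\,\Phi(-\bar\eta\sqrt{\tau+1})\ge C^{-1}\exp(w\tau/4),
\end{equation*}
and the drift of $\eta$ is at most $C\exp(-w\tau/4)$. Choose a constant $\tau_0$ such that the integral of this bound over $[\tau_0,\infty)$ is at most $(\bar\eta-1)/2$. Let $\zeta$ be the minimum of $T-\tau_0$ and the first time that $\eta=\bar\eta$.

If $\tau\geq\tau_0$ and $T-\zeta>\tau$, the martingale part of $\eta$ reaches $(\bar\eta-1)/2$ before time $T-\tau$. Its quadratic variation up to that time is at most $1/\tau$. By (P4) this has probability at most $\exp(-(\bar\eta-1)^2\tau/8)$, so $\E[T-\zeta]\le C$. Since $\bar e\ge0$,
\begin{equation*}
\E[T-x(T)]\le\E[T+1-x(\zeta)]\le\bar\eta\,\E[T+1-\zeta]\le C.
\end{equation*}
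Together with (\ref{EqMonLoss}) this proves the upper bound.
\end{proof}

\begin{remark}
The lower bound used monotonicity only through $v_x\ge0$. Any feedback contract with loss below $\sigma^2(\frac12\log(T/\sigma^2)-C)$ must therefore have states in which the agent prefers to destroy output. In Theorem \ref{ThmUpper} these states lie in the gaps between the lanes.
\end{remark}

\section{A View Towards Other Effort Sets and Preferences}\label{View}

Our results are asymptotic. The constants hidden in $O(1)$ are large, and we make no claim that the infimum $\Loss_{\rm fb}$ is attained.

Two features of the model were used in an essential way. Lemma \ref{LemDensity} lets the agent lower any effort by $\sqrt{2b}$, which is not possible when effort is confined to an interval $[0,\hat e]$. We expect an iterated logarithm with a different constant in that case, but have not proved it. Risk neutrality is what makes the wage differences between lanes free. For a risk averse agent these differences have a cost, and the best trade-off between lanes and insurance is an open question.

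\appendix
\section{Technical Lemmas}

Both lemmas are standard, and we include the short proofs. The first is a case of the It\^o-Krylov formula.

\begin{lemma}\label{LemIto}
Let $f$ be bounded and Borel on $[0,T]\times\R$, and let $F(t,\cdot)=\int_t^TG_{r-t}f(r,\cdot)dr$. Then $F$ and $F_x$ are bounded and continuous. If $e\in\mathcal E[0,T]$ and $dx=e\,dt+dW_t$ from a deterministic initial time and point, then $dF(t,x(t))=-f(t,x(t))dt+F_x(t,x(t))dx(t)$.
\end{lemma}
\begin{proof}
The first claim follows from $|\partial_xG_rf|\le\|f\|_\infty r^{-1/2}$ and the continuity of the heat kernel for $r>0$. The second is It\^o's formula when $f$ is smooth with bounded derivatives. In general, take mollifications $f_j\to f$, which converge boundedly and almost everywhere. Then $F_j\to F$ and $\partial_xF_j\to F_x$ boundedly and pointwise. By (P2), $x(t)$ has a density after the initial time. All terms of the formula therefore converge in probability.
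\end{proof}

\begin{lemma}\label{LemGauss}
Let $A\subseteq\R$ be Borel, let $\tau>0$ and $m\geq0$, and put $g=G_\tau\one_A$.
\begin{description}
\item[(i)] If $|A\cap I|\le\alpha|I|+m$ for all bounded intervals $I$, then $g\le\alpha+m/\sqrt\tau$. If $|A\cap I|\ge\alpha|I|-m$ for all such $I$, then $g\ge\alpha-m/\sqrt\tau$.
\item[(ii)] If $|A|>0$, then $(g_z/g)^2+|g_{zz}|/g\le(4+8\log(1/g))/\tau$.
\end{description}
\end{lemma}
\begin{proof}
Let $k$ be the density of $z+W_\tau$. Then $g(z)=\int_0^{\max k}|A\cap\{k>y\}|dy$. The sets $\{k>y\}$ are intervals whose lengths integrate to $1$, and $\max k\le\tau^{-1/2}$. This gives (i).

For (ii), let $\xi$ be standard normal and let $\E'$ denote expectation conditional on $z+\sqrt\tau\xi\in A$. Then $\sqrt\tau g_z/g=\E'\xi$ and $\tau g_{zz}/g=\E'\xi^2-1$. By Jensen's inequality,
\begin{equation*}
\E'\xi^2\le4\log\E'\exp(\xi^2/4)\le4\log(\sqrt2/g).
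\end{equation*}
The left side of (ii) is at most $(2\E'\xi^2+1)/\tau$, and $4\log2+1<4$.
\end{proof}

\end{document}
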